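# A short proof of the local cubic convergence of the modified normalized Newton method for $\mathcal Z$-eigenpairs of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhao, Zheng, Liang and Xu proved that their modified normalized Newton method (MNNM), with any parameter $c\neq0$, converges locally and cubically to every $\gamma$-Newton-stable $\mathcal Z$-eigenpair of a real symmetric tensor. We give a short, self-contained proof under the same hypotheses. It consists of one linearization of the residual on the unit sphere, used once for each half of the iteration. The iteration map is never differentiated. Keeping one more term gives the cubic term of the error exactly. This term does not depend on $c$, and it yields the original error bound with the $c$-dependent part of the leading constant removed.

**KEYWORDS**

$\mathcal Z$-eigenpairs, cubic convergence, modified normalized Newton method, Newton stability, symmetric tensors

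## 1 | INTRODUCTION

The $\mathcal Z$-eigenpairs of a symmetric tensor, introduced by Qi [1] and Lim [2], describe the critical points of a homogeneous form on the unit sphere. They occur in best rank-one approximation [3] and in the study of quantum entanglement [4], and in general they must be computed iteratively.

The shifted power method of Kolda and Mayo [5] does this at a linear rate. Jaffe et al. [6] obtained local quadratic convergence at Newton-stable eigenpairs with the Newton correction method (NCM), which needs a nonzero eigenvalue, and with an orthogonal variant, which does not. Li et al. [7] studied feasible Newton methods with a line search, and Nguyen [8] constructed a cubically convergent Rayleigh–Chebyshev iteration using second derivatives. The MNNM of Zhao et al. [9] makes two normalized corrections with a single matrix, which depends on a parameter $c$. Their main result [9, Theorem 2] is that MNNM converges locally and cubically at every Newton-stable eigenpair when $c\ne0$.

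The only proof of this result known to us is the original one. It identifies the matrix of the method with the Jacobian of an auxiliary rational map and differentiates the whole iteration three times. An appendix develops the product rules for tensor-valued functions that this requires.

There is also a classical way to analyze methods that reuse a Jacobian, such as those of Traub [10] and Shamanskii [11]: one shows that each correction gains one order (see [12, Chapter 10] and [13, Chapter 5]). We borrow this idea. The classical theorem does not itself cover normalized steps. Adapting its proof directly would still involve constructing the auxiliary map, computing its Jacobian, and applying a mean value estimate off the sphere.

Our proof dispenses with these steps too, because it never uses the fact that the matrix is a Jacobian. The difference of two nearby unit vectors is tangent to the sphere up to second order. Consequently, both the variation of the eigenvalue estimate and the rank-one term containing $c$ drop out of the linearization. The same elementary fact is used for quadratic convergence in the proof of [7, Theorem 2.5]. Our check that the matrix is nonsingular follows [6, 9], and a separate estimate for the normalization also appears in [6, Appendix A]. No result from these works is assumed below.

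Section 2 fixes the notation and states the method. Section 3 proves the convergence theorem and then, as a supplement, finds the cubic term of the error. Section 4 concludes.

## 2 | PRELIMINARIES

### 2.1 | Definitions and notation

Let $\|\cdot\|$ be the Euclidean norm or the induced matrix norm, and let $\Sigma$ be the unit sphere of $\mathbb R^n$. Throughout, $\mathcal A=(a_{i_1\dots i_m})$ is a real symmetric tensor of order $m\ge2$ and dimension $n$. The symbol $\mathcal Ax^{j}$ denotes its contraction with $x$ in $j$ indices. Put

$$
f(x)=\mathcal Ax^{m-1},\qquad \mu(x)=\mathcal Ax^m,\qquad g(x)=f(x)-\mu(x)x .
$$

These maps are polynomial. By the symmetry of $\mathcal A$, we have $\nabla\mu=mf$, and $f'(x)=(m-1)\mathcal Ax^{m-2}$ is a symmetric matrix with $f'(x)x=(m-1)f(x)$.

**Definition 1** ([1, 2]). A pair $(\lambda_*,x_*)\in\mathbb R\times\Sigma$ is a *$\mathcal Z$-eigenpair* of $\mathcal A$ if $f(x_*)=\lambda_*x_*$.

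For such a pair, $\mu(x_*)=\lambda_*$. Let the columns of $U$ be an orthonormal basis of $x_*^\perp$, and write

$$
H=f'(x_*)-\lambda_*I,\qquad H_p=U^THU .
$$

**Definition 2** ([6]). Given $\gamma>0$, the eigenpair is *$\gamma$-Newton-stable* if $H_p$ has no eigenvalue in $(-\gamma,\gamma)$.

### 2.2 | Modified normalized Newton method

For a real parameter $c$, define

$$
J(x)=f'(x)-\mu(x)I+x\,w(x)^T,\qquad w(x)=(2\mu(x)+c)x-mf(x).
\tag{1}
$$

This is the coefficient matrix of both linear systems in [9, Algorithm 2]. The normalized correction of $y\in\Sigma$, with the matrix taken at $x\in\Sigma$, is

$$
T(x,y)=\frac{z}{\|z\|},\qquad z=y-J(x)^{-1}g(y).
\tag{2}
$$

It is defined when $J(x)$ is nonsingular and $z\ne0$. With its stopping test omitted, the method reads as follows.

**Algorithm 1.** MNNM [9]

> Choose $c\ne0$ and $x^{(0)}\in\Sigma$. For $k=0,1,2,\dots$, compute
>
> $$y^{(k)}=T(x^{(k)},x^{(k)}),\qquad x^{(k+1)}=T(x^{(k)},y^{(k)}),\qquad \lambda^{(k+1)}=\mu(x^{(k+1)}).$$

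## 3 | CUBIC CONVERGENCE OF MNNM

We begin with the theorem of Zhao et al. [9, Theorem 2]. Constants implied by $O(\cdot)$ depend only on $\mathcal A$, $x_*$ and $c$.

**Theorem 1.** *Let $(\lambda_*,x_*)$ be a $\gamma$-Newton-stable $\mathcal Z$-eigenpair of a real symmetric tensor $\mathcal A$, and let $c\neq0$. There are $\epsilon,C>0$ such that, for every $x^{(0)}\in\Sigma$ with $\|x^{(0)}-x_*\|\le\epsilon$, Algorithm 1 is well defined, $x^{(k)}\to x_*$, and*

$$
\|x^{(k+1)}-x_*\|\le C\|x^{(k)}-x_*\|^3\qquad(k\ge0).
$$

*Proof.* By (1),

$$
J_*:=J(x_*)=H+\alpha x_*x_*^T,\qquad \alpha=c-(m-2)\lambda_* .
$$

Since $Hx_*=(m-2)\lambda_*x_*$, we have $J_*x_*=cx_*$. In the orthonormal basis $(x_*,U)$, the symmetric matrix $J_*$ is therefore $\operatorname{diag}(c,H_p)$, which is nonsingular. Hence $J(x)^{-1}$ exists and is bounded near $x_*$.

Let $x=x_*+d$ and $y=x_*+e$ be unit vectors with $\|e\|\le\|d\|$ and $\|d\|$ small. Expanding $\|x_*+e\|^2=1$, and then using $\nabla\mu(x_*)=m\lambda_*x_*$, gives

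$$
x_*^Te=-\tfrac12\|e\|^2,\qquad \mu(y)=\lambda_*+O(\|e\|^2).
\tag{3}
$$

Consequently,

$$
g(y)=f(y)-\lambda_*y+O(\|e\|^2)=He+O(\|e\|^2)=J_*e+O(\|e\|^2).
$$

As $J(x)=J_*+O(\|d\|)$, the vector $z$ in (2) satisfies

$$
z-x_*=J(x)^{-1}\big(J(x)e-g(y)\big)=O(\|d\|\,\|e\|).
\tag{4}
$$

In particular, $z\neq0$. Normalization moves $z$ by $\big|\|z\|-1\big|\le\|z-x_*\|$, so it at most doubles the error. Thus there are $K,\epsilon>0$ such that $T(x,y)$ is defined and

$$
\|T(x,y)-x_*\|\le K\|d\|\,\|e\|\qquad\text{whenever }\|e\|\le\|d\|\le\epsilon .
\tag{5}
$$

Decrease $\epsilon$ so that $K\epsilon\le\frac12$. If $\delta:=\|x^{(k)}-x_*\|\le\epsilon$, two applications of (5) give

$$
\|y^{(k)}-x_*\|\le K\delta^2\le\delta,\qquad
\|x^{(k+1)}-x_*\|\le K^2\delta^3\le\delta/4 .
$$

The theorem follows by induction, with $C=K^2$. ∎

By (3), the eigenvalue estimates converge as well, with $|\lambda^{(k)}-\lambda_*|=O(\|x^{(k)}-x_*\|^2)$.

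The proof in [9] also supplies an explicit leading constant, which is not part of the statement of their theorem. Put $L=(m-1)(m-2)G$, where $G$ is any constant such that the matrix obtained by contracting $\mathcal Ax_*^{m-3}$ with $u$ has norm at most $G\|u\|$ for all $u$. For $m=2$, put $L=0$. In either case,

$$
\|f''(x_*)[u,v]\|\le L\|u\|\,\|v\|.
$$

With $d=x^{(k)}-x_*$, Equation (21) of [9] reads

$$
\|x^{(k+1)}-x_*\|\le\frac{\big(L+2|c-(m-2)\lambda_*|\big)^2}{2\gamma^2}\,\|d\|^3+O(\|d\|^4).
\tag{6}
$$

Keeping one more term in (4) recovers this bound in a sharper form.

**Theorem 2.** *Under the hypotheses of Theorem 1, define*

$$
V=UH_p^{-1}U^T,\qquad Q(u,v)=Vf''(x_*)[u,v].
$$

*If $x^{(k)}=x_*+d\in\Sigma$ is sufficiently close to $x_*$, then*

$$
x^{(k+1)}-x_*=\tfrac12\,Q\big(d,Q(d,d)\big)+O(\|d\|^4).
\tag{7}
$$

*In particular, the cubic term does not depend on $c$, and*

$$
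\|x^{(k+1)}-x_*\|\le\frac{L^2}{2\gamma^2}\,\|d\|^3+O(\|d\|^4).
\tag{8}
$$

*Proof.* Take $x,y,d,e$ as in (5), and let $r=J(x)e-g(y)$, so that $r=O(\|d\|\|e\|)$. The derivative of $z\mapsto z/\|z\|$ at $x_*$ is $I-x_*x_*^T$, and the block form of $J_*$ gives $(I-x_*x_*^T)J_*^{-1}=V$. Since $J(x)^{-1}=J_*^{-1}+O(\|d\|)$, Equation (4) yields

$$
T(x,y)-x_*=Vr+O(\|d\|^2\|e\|).
$$

From (1) and $f(x_*)=\lambda_*x_*$ we have the identity

$$
\begin{aligned}
r={}&\big[f'(x)e-f(y)+f(x_*)\big]+\big(\mu(y)-\mu(x)\big)e\\
&+\big(w(x)^Te\big)d+\big(\mu(y)-\lambda_*+w(x)^Te\big)x_* .
\end{aligned}
$$

By Taylor expansion at $x_*$, the first term is $f''(x_*)[d-\frac12e,\,e]+O(\|d\|^2\|e\|)$. By (3), applied to both $x$ and $y$,

$$
\mu(y)-\mu(x)=O(\|d\|^2),\qquad w(x)^Te=\alpha x_*^Te+O(\|d\|\|e\|)=O(\|d\|\|e\|).
$$

So the second and third terms are $O(\|d\|^2\|e\|)$. The fourth is annihilated by $V$. Therefore

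$$
T(x,y)-x_*=Q\big(d-\tfrac12e,\,e\big)+O(\|d\|^2\|e\|).
\tag{9}
$$

Taking $x=y=x^{(k)}$ in (9) gives $y^{(k)}-x_*=\frac12Q(d,d)+O(\|d\|^3)$. Taking $x=x^{(k)}$ and $y=y^{(k)}$ then gives (7). Finally, $\|V\|\le1/\gamma$, so $\|Q(u,v)\|\le(L/\gamma)\|u\|\|v\|$, and (8) follows. ∎

**Remark 1.** Theorem 2 is consistent with the experiments in [9, Section 4.1], where changing $c$ left the iteration counts unchanged. The radius $\epsilon$ and the fourth-order remainder may still depend on $c$.

**Remark 2.** For $u\in x_*^\perp$, Equations (17)–(19) of [9] express the third derivative of the iteration in the direction $u$ as a polynomial in $c$ whose $c^2$-coefficient is $(u^TVu)Vu$. By (7), this derivative is independent of $c$, so Equation (17) of [9] needs correction. The bound (6) deduced from it remains true, since it follows from (8).

The following example shows that the exponent three cannot be increased in general.

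**Example 1.** Let $m=3$, $n=2$ and $\mathcal Ax^3=3x_1x_2^2+x_2^3$, so that $f(x)=(x_2^2,\;2x_1x_2+x_2^2)^T$. The eigenpair $\lambda_*=0$, $x_*=(1,0)^T$ has $H_p=2$ and is thus Newton-stable. Here

$$
Q(u,v)=(0,\;u_1v_2+u_2v_1+u_2v_2)^T.
$$

For $x^{(k)}=(\cos t,\sin t)^T$ and any fixed $c\neq0$, Equation (7) gives

$$
x^{(k+1)}-x_*=\big(0,\tfrac12t^3\big)^T+O(t^4)\qquad(t\to0).
$$

## 4 | CONCLUSIONS

Near a $\gamma$-Newton-stable $\mathcal Z$-eigenpair, and for $c\ne0$, each of the two corrections in MNNM multiplies the error by a factor $O(\|x^{(k)}-x_*\|)$. This follows from a first-order expansion on the sphere and proves the cubic convergence theorem of [9] in full. The condition $c\neq0$ serves only to make the matrix invertible in the radial direction, and the value of $c$ does not enter the cubic term of the error.
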